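# Optimal Chi-Square Tests under Local Concentrated Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaboardi and Rogers compared locally private chi-square tests by their noncentral parameters, and used local zero-concentrated differential privacy ($\rho$-LzCDP) to accommodate Gaussian noise. We ask how much power this privacy notion permits. For every $\rho>0$ we find the exact optimal noncentral parameter for goodness of fit and independence, in the limit of many small cells. It is attained by flipping bits with two unequal probabilities, and Gaussian noise is strictly worse at every $\rho$. We also find the sample complexity of uniformity testing. For $\rho\ge1$ and large dimension $d$, it has order $d^{3/2}/(\gamma^2e^{2\rho})$ with private coins, $d/(\gamma^2e^{3\rho/4})$ with public coins, and $d/(\gamma^2e^{\rho})$ with sequential interaction, where $\gamma$ is the distance to be detected. Interaction thus saves an unbounded factor, which it never does for this problem under pure local privacy.

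## 1 Introduction

Chi-square tests are often applied to records that their owners would prefer not to disclose. In the local model of privacy, each person randomizes her record before anyone else sees it, so the analyst must choose a randomizer as well as a statistic. Gaboardi and Rogers (2017) built tests from three kinds of randomizer and compared them by the noncentral parameter of the limiting distribution. The sample size needed for a given power is inversely proportional to this parameter. To include Gaussian noise, they carried zero-concentrated differential privacy (zCDP) over to the local model.

We treat their notion, LzCDP, as a design constraint and look for the best test that satisfies it. Gaussian noise is the obvious candidate, since it meets each of the infinitely many inequalities defining zCDP with equality.

Our main result is that a two-parameter bit flipping randomizer is optimal instead. As the largest null probability tends to zero, the best noncentral parameter that can be guaranteed in all directions $\Delta$ is $C(\rho)\|\Delta\|^2$. Here $C(\rho)$ is the value of an explicit maximization over the two flipping probabilities. It satisfies
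$$e^\rho-1<C(\rho)<e^{2\rho}-1,$$
and $C(\rho)\sim e^{2\rho}$ for large $\rho$. The Gaussian test of Gaboardi and Rogers has coefficient $\rho$, and no statistic computed from Gaussian reports improves on $e^\rho-1$ at the uniform null. At $\rho=1$ our test `LocalAsymGOF` needs about a fifth of the sample of their Gaussian test. The same randomizer gives an optimal independence test, `LocalAsymIND`.

We then prove finite sample bounds. They are tight for all $\rho\ge1$ and all even $d$ in both noninteractive models, and tight in the sequentially interactive model when $d/\gamma^2\ge e^{5\rho}$. For large $d$, two rounds save a factor of order $e^{\rho/4}$ over every noninteractive test.

## 2 Related Works

For pure local privacy, Kairouz et al. (2014) showed that optimal randomizers have two-valued likelihoods, and Ye and Barg (2018) found optimal schemes for distribution estimation. Wang et al. (2017) optimized the two probabilities of the bit flipping randomizer that we use. Pure privacy constrains each output separately. In contrast, zCDP constrains averages over outputs and allows unbounded likelihood ratios.

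Bun et al. (2018) and Duchi and Rogers (2019) showed, in different settings, that relaxing pure local privacy does not improve rates. Harrison and Manurangsi (2025) computed the exact zCDP parameters of several standard mechanisms. The work closest to Section 5.2 is that of Shvets (2026), who studies sharp minimax channel design for estimation under Rényi constraints. Our lemmas about a single Rényi order may overlap with that work, and we claim no priority for them. Our theorem concerns all orders at once.

The sample complexity of uniformity testing under pure local privacy is due to Acharya et al. (2019, 2020) for small $\epsilon$ and to Canonne and Lyu (2022) for large $\epsilon$. We borrow random hashing from these works. Sequential interaction does not improve on public coins there (Amin et al., 2020; Berrett and Butucea, 2020; Acharya et al., 2022). The last of these papers gives the general lower bounds that we use, and constructs a special family of "leaky-query" channels for which interaction does help. Our two-round test follows the idea of Berrett and Butucea of estimating a direction and then testing along it.

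## 3 Preliminaries

A randomizer $Q$ maps an input $j\in[d]$ to a report with density $Q_j$. We write $Q_p=\sum_jp_jQ_j$, $\Pi=I_d-\frac1d\mathbf 1\mathbf 1^\top$, and $\|\cdot\|$ for the Euclidean norm. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants.

**Definition 3.1 (Bun and Steinke, 2016; Gaboardi and Rogers, 2017).** The randomizer $Q$ is $\rho$-zCDP if
$$\int Q_i^\lambda Q_j^{1-\lambda}\le e^{\rho\lambda(\lambda-1)}\qquad\text{for all } i,j\in[d],\ \lambda>1.\tag{1}$$
A test is $\rho$-LzCDP if each person reports once, through such a randomizer.

In a *private-coin* test the randomizers are fixed. In a *public-coin* test they may depend on shared randomness, and in a *sequentially interactive* test also on earlier reports.

We use two classical theorems.

**Theorem 3.2 (Descartes' rule; Pólya and Szegő, 1976, Part V).** Let $f\not\equiv0$ be a finite real combination of real powers of $x$, or an entire power series with real coefficients. The number of zeros of $f$ in $(0,\infty)$, with multiplicity, is at most the number of sign changes of its coefficients, ordered by exponent.

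**Theorem 3.3 (Sion, 1958).** Let $h(z,\lambda)$ be continuous on a product of two intervals, the second compact. If $h$ is quasiconvex in $z$ and quasiconcave in $\lambda$, then $\inf_z\max_\lambda h=\max_\lambda\inf_zh$.

## 4 Chi-Square Hypothesis Tests

The $n$ records are i.i.d. from $p$. We test $\mathrm H_0:p=p^0$, where $p^0>0$, against
$$\mathrm H_1:p=p^0+\Delta/\sqrt n,\qquad \mathbf 1^\top\Delta=0.$$
A *chi-square test* consists of a randomizer, used by everyone, and a statistic of the reports that converges in distribution to $\chi^2_k$ under $\mathrm H_0$ and to $\chi^2_k(\nu(\Delta))$ under $\mathrm H_1$. Its *coefficient* is $\inf_{\Delta\neq0}\nu(\Delta)/\|\Delta\|^2$.

Let $K_j=Q_j/Q_{p^0}$, which is positive almost everywhere under (1). With $Y\sim Q_{p^0}$, define
$$V(Q,p^0)=\sum_jp^0_j\,\mathbb E\,(K_j(Y)-1)^2 .$$
This quantity limits every statistic. The standard proof is in the appendix.

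**Lemma 4.1.** Every chi-square test with randomizer $Q$ satisfies $\sum_jp_j^0\,\nu(e_j-p^0)\le V(Q,p^0)$. In particular, its coefficient is at most $V(Q,p^0)/(1-\|p^0\|_\infty)^2$.

### 4.1 Prior Chi-Square Tests in the Local Model

Consider the tests of Gaboardi and Rogers at the uniform null as $d\to\infty$. `LocalNoiseGOF` adds $\mathrm N(0,I_d/\rho)$ noise to each one-hot record, and its coefficient tends to $\rho$. `LocalBitFlipGOF` flips every bit with probability $1/(e^{\epsilon/2}+1)$, and its coefficient tends to $4\sinh^2(\epsilon/4)$. Its exact zCDP parameter is $\rho=\epsilon\tanh(\epsilon/4)$ (Harrison and Manurangsi, 2025).

## 5 Local Concentrated Private Goodness of Fit Tests

### 5.1 Goodness of Fit Test with Asymmetric Bit Flipping

> **Algorithm 1: the randomizer $\mathcal M_{a,b}$.**
> Input: $x\in[d]$ and $0<b<a<1$.
> Output $d$ independent bits. Bit $x$ is 1 with probability $a$, and each other bit is 1 with probability $b$.

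Throughout we put
$$\delta=a-b,\qquad w=b(1-a),\qquad \ell=\frac{a(1-b)}{b(1-a)},\qquad v=\frac{\delta^2}{b(1-b)},$$
$$g_\lambda(\ell)=\ell^\lambda+\ell^{1-\lambda}-\ell-1,\qquad h(\lambda)=\frac{\ln(1+wg_\lambda(\ell))}{\lambda(\lambda-1)}.$$
Note that $\delta=w(\ell-1)$, and that $h$ extends continuously to $h(1)=\delta\ln\ell$.

**Lemma 5.1.** $\mathcal M_{a,b}$ is $\rho$-zCDP if and only if $\sup_{\lambda\ge1}h(\lambda)\le\rho$. Moreover $h(\lambda)\le(\ln\ell)/\lambda$.

*Proof.* For $i\ne j$, under $Q_j$ the ratio $Q_i/Q_j$ equals $\ell$ with probability $w$, equals $1/\ell$ with probability $\ell w$, and otherwise equals 1. So the left side of (1) is $1+wg_\lambda(\ell)$. It is at most $\ell^{\lambda-1}$ because $Q_i/Q_j\le\ell$. ∎

We can now define our constant:
$$C(\rho)=\max\Big\{\frac{(a-b)^2}{b(1-b)}\ :\ 0<b<a<1,\ \ \sup_{\lambda\ge1}h(\lambda)\le\rho\Big\}.\tag{2}$$
The appendix shows that the maximum is attained.

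If $Y$ is the report of a record drawn from $p$, then $(Y-b\mathbf 1)/\delta$ has mean $p$. Conditioning on the record shows that its covariance matrix is positive definite and equals
$$\Sigma(p)=\frac1vI_d+\frac{1-2b}{\delta}\,\mathrm{Diag}(p)-pp^\top\ \preceq\ \frac1vI_d+\frac1\delta\,\mathrm{Diag}(p).\tag{3}$$

> **Algorithm 2: `LocalAsymGOF`.**
> Input: $x_1,\dots,x_n$, $\rho$, level $\alpha$, null $p^0$.
> 1. Let $(a,b)$ attain (2), and set $\hat p=\frac1{n\delta}\sum_i(\mathcal M_{a,b}(x_i)-b\mathbf 1)$.
> 2. Set $\mathrm T=n(\hat p-p^0)^\top(\Pi\Sigma(p^0)\Pi)^+(\hat p-p^0)$, where $^+$ denotes the pseudoinverse.
> 3. Reject if $\mathrm T>\chi^2_{d-1,1-\alpha}$.

**Theorem 5.2.** `LocalAsymGOF` is $\rho$-LzCDP. It is a chi-square test with $d-1$ degrees of freedom and coefficient at least $\big(1/C(\rho)+\|p^0\|_\infty/\delta\big)^{-1}$.

*Proof.* Privacy is Lemma 5.1. By the central limit theorem, $\sqrt n\,\Pi(\hat p-p^0)$ converges to $\mathrm N(\Delta,\Pi\Sigma(p^0)\Pi)$, whose covariance is invertible on $\mathbf 1^\perp$. Hence $\nu(\Delta)=\Delta^\top(\Pi\Sigma(p^0)\Pi)^+\Delta$, and (3) gives the bound. ∎

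### 5.2 Optimality among All Randomizers

**Theorem 5.3.** For every $\rho>0$, every $d$ and $p^0$, and every $\rho$-zCDP randomizer $Q$,
$$V(Q,p^0)\le C(\rho).$$
Consequently, the best coefficient of a $\rho$-LzCDP chi-square test lies between
$$\Big(\frac1{C(\rho)}+\frac{\|p^0\|_\infty}{\delta}\Big)^{-1}\qquad\text{and}\qquad\frac{C(\rho)}{(1-\|p^0\|_\infty)^2}.$$
Since $\delta$ depends only on $\rho$, both bounds tend to $C(\rho)$ as $\|p^0\|_\infty\to0$.

The proof has three steps. For one output and one order $\lambda$, two-valued likelihoods are best. Mixing different kinds of outputs does not help. Finally, one choice of $(a,b)$ serves all orders together.

For a positive random variable $L$ with mean one, let
$$B_\lambda(L)=\mathbb EL^\lambda\cdot\mathbb EL^{1-\lambda}-1.$$
If $L$ is two-valued, then for a unique pair $0<b<a<1$ it equals $a/b$ with probability $b$ and $(1-a)/(1-b)$ otherwise. In that case $\mathrm{Var}\,L=v$ and $B_\lambda(L)=wg_\lambda(\ell)$.

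The first step is the quadrature argument for Chebyshev systems (Karlin and Studden, 1966).

**Lemma 5.4.** Let $\lambda>2$, and let $L$ be positive and nonconstant with mean one and $B_\lambda(L)<\infty$. There is a two-valued positive $L'$ with the same mean and variance and $B_\lambda(L')\le B_\lambda(L)$. The inequality is strict unless $L$ is two-valued.

*Proof.* Let $v=\mathrm{Var}\,L$. For each $s\in(0,1)$ there is a variable $L'$ with mean one and variance $v$ that takes the values $s$ and $t=1+v/(1-s)$. It puts mass $v/(v+(1-s)^2)$ on $s$. Thus $\mathbb E(L')^{1-\lambda}$ tends to $\infty$ as $s\to0$ and to 1 as $s\to1$. Since $\mathbb EL^{1-\lambda}>1$, we can choose $s$ so that $\mathbb E(L')^{1-\lambda}=\mathbb EL^{1-\lambda}$.

Some nonzero function $f(x)=c_1x^{1-\lambda}+c_2+c_3x+c_4x^2+c_5x^\lambda$ has double zeros at $s$ and $t$, as these are four linear conditions. By Theorem 3.2, $c_5\neq0$ and $f$ has no further positive zeros, counting multiplicity. Normalize $c_5=1$. Then $f\ge0$, with equality only at $s$ and $t$, and
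$$\mathbb EL^\lambda-\mathbb E(L')^\lambda=\mathbb Ef(L)-\mathbb Ef(L')=\mathbb Ef(L)\ge0.\qquad∎$$

We parametrize the two-valued laws with variance $v$ by $z>0$, where $1/(1+z)$ is the smaller value. Put $u=\ell-1$. The larger value is $1+v(1+z)/z$, and $wu^2=\delta^2/w=v(1+z)$. Therefore
$$u=z+\frac{v(1+z)^2}{z},\qquad B_\lambda(v,z)=v(1+z)\,G_\lambda(u),\tag{4}$$
where, by Taylor's formula,
$$G_\lambda(u)=\frac{g_\lambda(1+u)}{u^2}=\lambda(\lambda-1)\int_0^1(1-t)\big[(1+tu)^{\lambda-2}+(1+tu)^{-\lambda-1}\big]dt.\tag{5}$$
For $1<\lambda\le2$ the function $G_\lambda$ is decreasing. Its limit at infinity is 0 if $\lambda<2$ and 1 if $\lambda=2$.

**Lemma 5.5.** For $\lambda>2$ there is $u_\lambda>0$ such that $G_\lambda$ decreases on $(0,u_\lambda]$, and $\ln G_\lambda$ is an increasing convex function of $\ln u$ on $[u_\lambda,\infty)$.

*Proof.* Let $\zeta(u)=ug_\lambda'(1+u)/g_\lambda(1+u)=2+d\ln G_\lambda/d\ln u$. By (5), $G_\lambda'(0)<0$, so $\zeta<2$ for small $u>0$. Also $\zeta\to\lambda$ as $u\to\infty$.

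For $c\ge2$, the solutions of $\zeta=c$ are the zeros $\ell>1$ of $f=(\ell-1)g_\lambda'-cg_\lambda$, that is, of
$$f(\ell)=(\lambda-c)\ell^\lambda-\lambda\ell^{\lambda-1}+(c-1)\ell+(c+1)-(\lambda-1+c)\ell^{1-\lambda}+(\lambda-1)\ell^{-\lambda}.$$
There are at most four sign changes. We also have $f=(2-c)u^2G_\lambda+u^3G_\lambda'$. If $c=2$, there is a triple zero at $\ell=1$. If $c>2$, there is a double zero at 1 and another zero in $(0,1)$, since $f$ is negative near 1 and positive near 0.

So $\zeta$ takes each value $c\ge2$ at most once. Let $u_\lambda$ solve $\zeta=2$. By continuity, $\zeta<2$ before $u_\lambda$, and after $u_\lambda$ it exceeds 2 and is injective, hence increasing. ∎

Let $\beta_\lambda(v)=\inf_{z>0}B_\lambda(v,z)$ and $\beta_\lambda(0)=0$.

**Lemma 5.6.** For $\lambda>2$ and every integrable random variable $W\ge0$, we have $\mathbb E\beta_\lambda(W)\ge\beta_\lambda(\mathbb EW)$.

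*Proof.* Let $\hat G(u)=G_\lambda(\max(u,u_\lambda))\le G_\lambda(u)$. Replacing $G_\lambda$ by $\hat G$ in (4) does not change the infimum over $z$. Indeed, if $u<u_\lambda$, we can decrease $z$ until $u=u_\lambda$, and this lowers $1+z$.

By Lemma 5.5, $\ln\hat G$ is convex and nondecreasing in $\ln u$. Both $\ln u$ and $\ln(1+z)$ are convex in $(\ln v,\ln z)$, being logarithms of sums of monomials, and $u$ increases with $v$. Minimizing over $\ln z$ shows that $\ln(\beta_\lambda(v)/v)$ is convex and nondecreasing in $\ln v$.

We may assume $v_0=\mathbb EW>0$. A supporting line at $\ln v_0$ gives $s\ge1$ with $\beta_\lambda(v)\ge\beta_\lambda(v_0)(v/v_0)^s$ for all $v\ge0$. Now apply Jensen's inequality. ∎

For fixed $v$, write $h(z,\lambda)$ for the function $h$ of the pair $(a,b)$ with parameter $z$.

**Lemma 5.7.** For each $v>0$, $\ \min_{z>0}\sup_{\lambda\ge1}h(z,\lambda)=\sup_{\lambda\ge1}\inf_{z>0}h(z,\lambda)$.

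*Proof.* We have $u=(1+v)z+2v+v/z$, which decreases on $(0,z_0]$ for $z_0=\sqrt{v/(1+v)}$. A point $z>z_0$ has the same $u$ as $z_0^2/z$, and hence a larger $h$ for every $\lambda$. So we may restrict to $z\le z_0$.

*Quasiconvexity in $z$.* For $1<\lambda\le2$, (4) increases with $z$. So does $h(z,1)=v(1+z)\ln(1+u)/u$. For $\lambda>2$, $\ln B_\lambda$ is convex in $\ln z$ on the initial interval where $u\ge u_\lambda$, and is increasing on the rest of $(0,z_0]$. In every case $h$ is quasiconvex.

*Quasiconcavity in $\lambda$.* Fix $\tau>0$ and put $\epsilon=\ln\ell$ and $x=(\lambda-\frac12)^2$. For $\lambda>1$, we have $h>\tau$ exactly when the entire function
$$f(x)=1+2w\sqrt\ell\,\big(\cosh(\epsilon\sqrt x)-\cosh(\epsilon/2)\big)-e^{\tau(x-1/4)}$$
is positive. For $k\ge1$, the coefficient of $x^k$ has the sign of $R_k-1$, where
$$R_k=2w\sqrt\ell\,e^{\tau/4}\,\frac{\epsilon^{2k}\,k!}{\tau^k(2k)!},\qquad\frac{R_{k+1}}{R_k}=\frac{\epsilon^2}{2\tau(2k+1)}.$$
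The sequence $R_k$ is unimodal, so the indices $k\ge1$ with positive coefficient are consecutive. Including the constant term, there are at most three sign changes.

Now $f(1/4)=0$ and $f(x)\to-\infty$ as $x\to\infty$. If $\{x>1/4:f(x)>0\}$ were not an interval, $f$ would have three more zeros, contradicting Theorem 3.2. So $h$ is quasiconcave on $(1,\infty)$, and by continuity on $[1,\infty)$.

Let $\rho'$ be the right side of the claimed identity. For each $\Lambda\ge3$, Theorem 3.3 gives $\inf_z\max_{\lambda\le\Lambda}h\le\rho'$. Since $h(z,3)\to\infty$ as $z\to0$, the sets $\{z\le z_0:\max_{\lambda\le\Lambda}h\le\rho'\}$ are nonempty and compact. They are nested, so they have a common point. The reverse inequality is immediate. ∎

*Proof of Theorem 5.3.* We may assume $V=V(Q,p^0)>0$. For each output $y$, let $L_y=K_X(y)$ with $X\sim p^0$. This variable has mean one. Averaging over $Y\sim Q_{p^0}$ gives
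$$\mathbb E\,\mathrm{Var}(L_Y)=V,\qquad \mathbb EB_\lambda(L_Y)=\sum_{i,j}p^0_ip^0_j\int Q_i^\lambda Q_j^{1-\lambda}-1\le e^{\rho\lambda(\lambda-1)}-1.$$
For $\lambda>2$, Lemmas 5.4 and 5.6 give $\beta_\lambda(V)\le\mathbb EB_\lambda(L_Y)$. The same holds for $\lambda=2$, since $\beta_2(V)=V$ and $B_2(L)\ge\mathrm{Var}\,L$. For $1\le\lambda<2$ we have $h(z,\lambda)\to0$ as $z\to0$.

Thus, with $v=V$, we have $\inf_zh(z,\lambda)\le\rho$ for every $\lambda\ge1$. Lemma 5.7 provides a $\rho$-zCDP randomizer $\mathcal M_{a,b}$ with $v=V$, so $V\le C(\rho)$. The bounds on the coefficient follow from Lemma 4.1 and Theorem 5.2. ∎

### 5.3 Comparison of Noncentral Parameters

The following is proved in the appendix.

**Theorem 5.8.**

1. For all $\rho>0$, $\ e^\rho-1<C(\rho)<e^{2\rho}-1$.
2. As $\rho\to0$, $\ C(\rho)=\rho+\rho^{3/2}/\sqrt2+o(\rho^{3/2})$.
3. As $\rho\to\infty$, $\ C(\rho)\sim e^{2\rho}$.
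4. For the Gaussian randomizer and uniform $p^0$, $\ \limsup_{d\to\infty}V(Q,p^0)\le e^\rho-1$.

The table compares the limiting coefficients at equal $\rho$. The entries for $\rho=1$ are numerical approximations, and the last is obtained near $a=0.156$, $b=0.0045$.

| Test | $\rho\to0$ | $\rho=1$ | $\rho\to\infty$ |
|---|---|---|---|
| `LocalNoiseGOF`, Gaussian noise | $\rho$ | 1 | $\rho$ |
| `LocalBitFlipGOF` | $\rho+O(\rho^2)$ | 1.19 | $\sim e^{\rho/2}$ |
| Upper bound for Gaussian reports | $\rho+O(\rho^2)$ | 1.72 | $\sim e^{\rho}$ |
| `LocalAsymGOF` | $\rho+(2^{-1/2}+o(1))\rho^{3/2}$ | 5.06 | $\sim e^{2\rho}$ |

### 5.4 Finite Sample Results

Let $p^0$ be uniform on an even number $d$ of cells. We now ask how many people are needed to distinguish $p=p^0$ from $\|p-p^0\|_1\ge\gamma$, where $0<\gamma\le1/10$, with both errors at most $1/100$. In this subsection reports are finite bit strings. Define
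$$\eta(\epsilon)=\exp\Big(-\frac{(\epsilon-\rho)_+^2}{4\rho}\Big),\qquad\epsilon_1=\min(\ln d,3\rho),\qquad\epsilon_2=\min(\ln d,2\rho),$$
$$A=\eta(\epsilon_1)\,e^{\epsilon_1},\qquad F=\eta(\epsilon_2)\,e^{\epsilon_2/2}.$$
Then $1\le A\le\min(d,e^{2\rho})$. For $d\ge e^{3\rho}$ we have $A=e^{2\rho}$ and $F=e^{3\rho/4}$.

**Theorem 5.9.** For $\rho\ge1$, the sample complexity under $\rho$-LzCDP is

1. $\Theta\big(d^{3/2}/(\gamma^2A)\big)$ for private-coin tests;
2. $\Theta\big(d/(\gamma^2F)\big)$ for public-coin tests;
3. $\Omega\big(d/(\gamma^2\sqrt A)\big)$ for sequentially interactive tests. Two rounds attain this bound when $d/\gamma^2\ge e^{5\rho}$.

Under pure privacy with $1\le\epsilon\le\ln d$, the three denominators contain $e^\epsilon$, $e^{\epsilon/2}$ and $e^{\epsilon/2}$. So for large $d$, no single $\epsilon$ reproduces all three LzCDP rates.

For the lower bounds, let $\Gamma_{ij}=\frac1d\mathbb E\,K_i(Y)K_j(Y)$. Let $U$ have columns $(e_{2i-1}-e_{2i})/\sqrt2$ for $i\le d/2$. The *channel information matrix* of $Q$ is $2U^\top\Gamma U$.

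**Theorem 5.10 (Acharya et al., 2020; Acharya et al., 2022, Table I and Theorem 6).** Suppose that the allowed randomizers form a convex family, whose channel information matrices have nuclear, Frobenius and operator norms at most $N_*$, $N_F$ and $N_{\rm op}$. Then the three sample complexities are, respectively,
$$\Omega\Big(\frac{d^{3/2}}{\gamma^2N_*}\Big),\qquad\Omega\Big(\frac d{\gamma^2N_F}\Big),\qquad\Omega\Big(\frac d{\gamma^2\sqrt{N_*N_{\rm op}}}\Big).$$

*Proof of the lower bounds in Theorem 5.9.* Condition (1) defines a convex family. Since $U$ has orthonormal columns, it suffices to bound the norms of $\Gamma$. This matrix is positive semidefinite and doubly stochastic, so $\|\Gamma\|_{\rm op}=1$.

By (1) and convexity of $x^{1-\lambda}$, we have $\mathbb EK_j^\lambda\le e^{\rho\lambda(\lambda-1)}$. Since $K_j\le d$,
$$\mathbb EK_j^{1+t}\le d^{\,t-s}e^{\rho s(1+s)}\qquad(0\le s\le t).$$
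Taking $t=1$ and $s=(\epsilon_1-\rho)_+/(2\rho)$ gives $\mathrm{tr}\,\Gamma\le A$. Taking $t=\frac12$ and $s=(\epsilon_2-\rho)_+/(2\rho)$ gives $\mathbb EK_j^{3/2}\le F$ for every $j$.

Let $X,X'\sim p^0$ and $Y,Y'\sim Q_{p^0}$ be independent. Put $k_1=K_X(Y)$, $k_2=K_X(Y')$, $k_3=K_{X'}(Y)$ and $k_4=K_{X'}(Y')$. By the inequality of arithmetic and geometric means,
$$\|\Gamma\|_F^2=\mathbb E\,k_1k_2k_3k_4\le\tfrac14\mathbb E\big[(k_1k_2)^{3/2}(k_3+k_4)+(k_3k_4)^{3/2}(k_1+k_2)\big].$$
The four terms have equal expectations. In the first, averaging over $X'$ replaces $k_3$ by 1 and leaves $\mathbb E_X(\mathbb E_YK_X^{3/2})^2\le F^2$. Hence $\|\Gamma\|_F\le F$. ∎

For the upper bounds, given $\ln2\le\epsilon\le3\rho$, let $\mathcal M_\epsilon$ be $\mathcal M_{a,b}$ with $a=\eta(\epsilon)/3$ and $\ell=e^\epsilon$. Then $b=a/(a+(1-a)e^\epsilon)$, so
$$\delta\asymp\eta(\epsilon),\qquad b\asymp\eta(\epsilon)e^{-\epsilon},\qquad v\asymp\eta(\epsilon)e^\epsilon.\tag{6}$$

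**Lemma 5.11.** $\mathcal M_\epsilon$ is $\rho$-zCDP.

*Proof.* For $\epsilon\le\rho$ use Lemma 5.1. Otherwise put $s=\lambda-1$. Then
$$wg_\lambda(\ell)=a(1-b)(\ell^s-1)(1-\ell^{-\lambda})\le a\,e^{s\epsilon}(1-e^{-s\epsilon}).\tag{7}$$
Completing the square gives $\eta(\epsilon)e^{s\epsilon}\le e^{\rho s(1+s)}$. Also $1-e^{-s\epsilon}\le3(1-e^{-\rho s(1+s)})$. So (7) is at most $e^{\rho s(1+s)}-1$. ∎

*Proof of the upper bounds in parts 1 and 2.* Apply $\mathcal M_\epsilon$ to records on $m$ cells, with law $\bar p$ and null $\bar p^0$. Put $\bar\Delta=\bar p-\bar p^0$ and $\xi_i=(Y_i-b\mathbf 1)/\delta-\bar p^0$. The average of $\xi_i^\top\xi_{i'}$ over $i\ne i'$ has mean $\|\bar\Delta\|^2$ and variance
$$\frac4n\bar\Delta^\top\Sigma(\bar p)\bar\Delta+\frac{2\|\Sigma(\bar p)\|_F^2}{n(n-1)}.$$
By (3), $\|\Sigma(\bar p)\|_F\le\sigma+\|\bar\Delta\|/\delta$, where $\sigma=\sqrt m/v+\|\bar p^0\|/\delta$. By Chebyshev's inequality, thresholding at $\tau^2/2$ separates $\bar\Delta=0$ from $\|\bar\Delta\|\ge\tau$ with errors at most $1/200$, using
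$$n=O\big(\sigma/\tau^2+1/(\delta\tau)\big).\tag{8}$$

For part 1, take $m=d$, $\epsilon=\epsilon_1$ and $\tau=\gamma/\sqrt d$. Since $v\asymp A\lesssim\delta d$, we have $\sigma\lesssim\sqrt d/A$, and both terms of (8) are $O(d^{3/2}/(\gamma^2A))$.

For part 2, take $\epsilon=\epsilon_2$, and first apply a public uniformly random map from $[d]$ to $m=\lceil10^4e^\epsilon\rceil$ cells. Then $\mathbb E\|\bar p^0\|^2\le1/m+1/d\le2e^{-\epsilon}$. Let $\Delta=p-p^0$. Collision events are pairwise independent, so $\|\bar\Delta\|^2$ has mean $(1-1/m)\|\Delta\|^2$ and variance at most $2\|\Delta\|^4/m$.

With probability at least $0.998$, therefore, $\|\bar p^0\|\lesssim e^{-\epsilon/2}$ and $\|\bar\Delta\|^2\ge\|\Delta\|^2/2$. On this event (6) gives $\sigma\lesssim1/F$, and we may take $\tau=\gamma/\sqrt{2d}$. Since $F\lesssim\delta\sqrt d$, both terms of (8) are $O(d/(\gamma^2F))$. ∎

The interactive test uses the first round to guess which cells are too heavy.

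> **Algorithm 3: `LocalTwoRoundGOF`.**
> Input: $2n$ records and $\rho\ge1$.
> 1. The first $n$ people use $\mathcal M_{\epsilon_1}$. Let $N_j$ count the ones in coordinate $j$.
> 2. Publish $S=\{j:N_j\ge nq\}$, where $q=b+\delta/d$.
> 3. The others report whether their record is in $S$, lying with probability $1/(1+e)$. Let $Z$ be the resulting unbiased estimate of $p(S)$.
> 4. Reject if $Z-|S|/d\ge c_0/\sqrt n$.

Here $c_0$ is an absolute constant for which $|Z-p(S)|<c_0/\sqrt n$ with probability at least $0.995$. Step 3 is 1-differentially private and hence $\frac12$-zCDP (Bun and Steinke, 2016). So the test is $\rho$-LzCDP, and its Type I error is at most $0.005$. For its power we need a fact proved in the appendix.

**Lemma 5.12.** Let $q\le1/3$ and let $nq$ exceed a sufficiently large absolute constant. Put $\theta=\sqrt{q/n}$ and $\psi(t)=\Pr[\mathrm{Bin}(n,t)\ge nq]$. Then $\psi$ is increasing, and for $t\in[0,1]$,
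$$|\psi(t)-\psi(q)|\gtrsim\min(1,|t-q|/\theta),\qquad\psi(t)(1-\psi(t))\le2\theta/|t-q|.$$

*Proof of the upper bound in part 3.* Let $n\ge c_1d/(\gamma^2\sqrt A)$ with $c_1$ large. By (6), $q\asymp\eta(\epsilon_1)e^{-\epsilon_1}\ge e^{-4\rho}$. The hypothesis $d/\gamma^2\ge e^{5\rho}$ then gives $nq\gtrsim c_1$, so Lemma 5.12 applies.

Let $\Delta=p-p^0$, so that $N_j\sim\mathrm{Bin}(n,q+\delta\Delta_j)$. Put
$$\omega=\delta/\theta\asymp\sqrt{nA},\qquad M=\sum_j|\Delta_j|\min(1,\omega|\Delta_j|),\qquad\Delta(S)=\sum_{j\in S}\Delta_j.$$
Since $\sum_j\Delta_j=0$,
$$\mathbb E\Delta(S)=\sum_j\Delta_j\big(\psi(q+\delta\Delta_j)-\psi(q)\big)\gtrsim M.$$

Given the true histogram, the $N_j$ are independent, and each is stochastically increasing in its own cell count. Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983), so the events $j\in S$ have nonpositive pairwise covariances. Splitting the cells by the sign of $\Delta_j$ gives
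$$\mathrm{Var}\,\Delta(S)\le2\sum_j\Delta_j^2\min\Big(1,\frac2{\omega|\Delta_j|}\Big)\le\frac{4M}\omega.$$

The cells with $|\Delta_j|\ge\gamma/(2d)$ contribute at least $\gamma/2$ to $\|\Delta\|_1$. Hence
$$\sqrt n\,M\gtrsim\min\big(\gamma\sqrt n,\ n\gamma^2\sqrt A/d\big)\ge\sqrt{c_1},$$
and also $\omega M\gtrsim\sqrt{c_1}$. For $c_1$ large, Chebyshev's inequality gives $\Delta(S)\ge2c_0/\sqrt n$ with probability at least $0.995$. The test therefore rejects with probability at least $0.99$. ∎

## 6 Local Concentrated Private Independence Tests

Now the records are cells of an $r\times c$ table, and $d=rc$. Under the null hypothesis $p^0=\pi_1\pi_2^\top$, with unknown positive marginals. We return to alternatives $p^0+\Delta/\sqrt n$. Directions in
$$\mathcal T=\{x\pi_2^\top+\pi_1y^\top:\mathbf 1^\top x=\mathbf 1^\top y=0\}$$
preserve independence to first order. We therefore define the coefficient of an independence test as $\inf_{\Delta\notin\mathcal T}\nu(\Delta)/\mathrm{dist}(\Delta,\mathcal T)^2$. Treating tables as vectors, let $J$ be the linear map $\Delta\mapsto(I_r-\pi_1\mathbf 1^\top)\Delta(I_c-\mathbf 1\pi_2^\top)$.

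> **Algorithm 4: `LocalAsymIND`.**
> Input: $x_1,\dots,x_n$, $\rho$, level $\alpha$.
> 1. Compute $\hat p$ as in Algorithm 2. Let $\hat\pi_1,\hat\pi_2$ be the marginals of $\tilde p=\Pi\hat p+\mathbf 1/d$.
> 2. Let $\phi=\tilde p-\hat\pi_1\hat\pi_2^\top$, and let $\hat J,\hat\Sigma$ be $J,\Sigma(p^0)$ evaluated at these marginals.
> 3. Reject if $n\,\phi^\top(\hat J\Pi\hat\Sigma\Pi\hat J^\top)^+\phi>\chi^2_{(r-1)(c-1),1-\alpha}$.

**Theorem 6.1.** `LocalAsymIND` is a $\rho$-LzCDP chi-square test with $(r-1)(c-1)$ degrees of freedom and coefficient at least $(1/C(\rho)+\|p^0\|_\infty/\delta)^{-1}$. Every $\rho$-LzCDP chi-square test of independence has coefficient at most
$$\frac{C(\rho)}{(1-\|\pi_1\|_\infty)(1-\|\pi_2\|_\infty)}.$$
Both bounds tend to $C(\rho)$ as $\|\pi_1\|_\infty,\|\pi_2\|_\infty\to0$.

*Proof.* Privacy is Lemma 5.1. On $\mathbf 1^\perp$, the derivative of $\tilde p\mapsto\phi$ at $p^0$ is $J$. Its kernel there is $\mathcal T$, and its range is the $(r-1)(c-1)$-dimensional space of tables with zero margins. The map $\hat J$ has the same range, so the estimated pseudoinverse is consistent. The delta method gives the chi-square limit, with
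$$\nu(\Delta)=(J\Delta)^\top(J\Pi\Sigma(p^0)\Pi J^\top)^+J\Delta.$$
With the identity in place of $\Sigma(p^0)$, this expression equals $\mathrm{dist}(\Delta,\mathcal T)^2$. Thus (3) gives the first bound.

For the second, multiply $e_ie_j^\top-p^0$ on the left and right by the orthogonal projections onto $\pi_1^\perp$ and $\pi_2^\perp$. This annihilates $p^0$ and $\mathcal T$, so
$$\mathrm{dist}(e_ie_j^\top-p^0,\mathcal T)^2\ge\Big(1-\frac{\pi_{1,i}^2}{\|\pi_1\|^2}\Big)\Big(1-\frac{\pi_{2,j}^2}{\|\pi_2\|^2}\Big).$$
Over $(i,j)\sim p^0$, the right side averages to at least $(1-\|\pi_1\|_\infty)(1-\|\pi_2\|_\infty)$. By Lemma 4.1 and Theorem 5.3, $\nu(e_ie_j^\top-p^0)$ averages to at most $C(\rho)$. ∎

## 7 Conclusion

For tables with many small cells, asymmetric bit flipping gives the optimal chi-square tests of goodness of fit and independence under LzCDP, at every privacy level. The optimal randomizer is itself purely differentially private, so unbounded likelihood ratios are not needed. What it exploits is that zCDP permits a large privacy loss on a rare event. The same feature separates interactive from noninteractive testing.

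We have not determined the exact optimal coefficient at fixed $d$, or the interactive sample complexity when $d/\gamma^2<e^{5\rho}$.

## A Omitted Proofs

*Proof of Lemma 4.1.* The score $\sum_j\Delta_jK_j(Y)$ is bounded and has mean zero. Call its variance $\mathcal I$. Under $\mathrm H_0$, the log-likelihood ratio of the reports converges to $\mathrm N(-\mathcal I/2,\mathcal I)$. So a test of asymptotic level $\alpha$ has asymptotic power at most $\Phi(\sqrt{\mathcal I}-z_\alpha)$, where $z_\alpha$ is the upper normal quantile (van der Vaart, 1998, Chapter 15).

Apply this to the test that rejects when the statistic exceeds $t^2$. It has level $\alpha=\Pr[\chi^2_k>t^2]$ and power at least $\Phi(\sqrt{\nu(\Delta)}-t)$. As $t\to\infty$ we have $\ln\alpha=-t^2/2+O(\ln t)$, so $z_\alpha-t\to0$. Hence $\nu(\Delta)\le\mathcal I$.

For $\Delta=e_j-p^0$ the score is $K_j-1$, and $\|\Delta\|\ge1-\|p^0\|_\infty$. Averaging over $j\sim p^0$ gives both claims. ∎

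*The maximum in (2) is attained.* The feasible set is nonempty by Lemma 5.1. Consider feasible pairs with $v\ge v_0>0$. By (5), $G_3(u)\ge u$, so (4) and the constraint at $\lambda=3$ give $u\le e^{6\rho}/v_0$. Since $v\le wu^2$, the numbers $b$ and $1-a$ are bounded away from zero, and then so is $\delta=\sqrt{vb(1-b)}$. The constraints are closed, so these pairs form a compact set. ∎

*Proof of Theorem 5.8.*

**Part 1.** The upper bound follows from $v<B_2(v,z)\le e^{2\rho}-1$.

For the lower bound, let $\ln L\sim\mathrm N(-\rho/2,\rho)$. Then $L$ has mean one and variance $v=e^\rho-1$, and $B_\lambda(L)=e^{\rho\lambda(\lambda-1)}-1$. For this $v$ we have $\inf_zh(z,\lambda)<\rho$ at every $\lambda$: the infimum is 0 for $\lambda<2$ and $\rho/2$ for $\lambda=2$, and Lemma 5.4 is strict for $\lambda>2$.

As a function of $\lambda$, this infimum is upper semicontinuous and tends to zero at infinity, so its supremum is below $\rho$. Lemma 5.7 gives a pair $(a,b)$ with $v=e^\rho-1$ and $\sup h<\rho$. The bound $h\le(\ln\ell)/\lambda$ makes $\sup h$ continuous in $(a,b)$. Increasing $a$ slightly therefore increases $v$ and preserves feasibility.

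**Part 2.** Put $\epsilon=\ln\ell$ and $D=h(1)=\delta\epsilon$. Consider any sequence with $\epsilon\to0$ and $b\to b_0\in(0,1)$. From $\delta=b(1-b)u/(1+bu)$ we get $D\sim b_0(1-b_0)\epsilon^2$ and $v/D=1+(\frac12-b)\epsilon+O(\epsilon^2)$. Hence
$$v=D+(s(b_0)+o(1))D^{3/2},\qquad s(b)=\frac{1-2b}{2\sqrt{b(1-b)}}.\tag{9}$$
The function $s$ is decreasing. It equals $1/\sqrt2$ at the smaller root $b_*$ of $b(1-b)=1/6$.

With $\kappa=2w\sqrt\ell\to2b_0(1-b_0)$ and $x=\epsilon^2\lambda(\lambda-1)$, we have
$$\frac h{\epsilon^2}=\frac1x\ln\Big(1+\kappa\big(\cosh\sqrt{x+\epsilon^2/4}-\cosh(\epsilon/2)\big)\Big).$$
The right side is jointly analytic in $(x,\epsilon,\kappa)$ near $x=\epsilon=0$. At $\epsilon=0$ it equals
$$\kappa/2+\kappa(1-3\kappa)x/24+O(x^2).\tag{10}$$

Fix $b\in(b_*,1/2)$. For small $\epsilon$, (10) shows that $h'(1)<0$. The quasiconcavity proved in Lemma 5.7 then gives $\sup h=D$. Choosing $\epsilon$ so that $D=\rho$, and then letting $b\downarrow b_*$, gives the lower bound by (9).

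Conversely, take maximizers of (2) as $\rho\to0$, so that $D\le\rho<v$. At $\lambda=\rho^{-1/2}$, (4) and (5) give
$$e-1\ge B_\lambda\ge\tfrac18\rho\lambda(\lambda-1)(1+u/2)^{\lambda-2}.$$
Hence $u=O(\sqrt\rho)$. Since $\rho<v\le b(1-b)u^2$, every limit point $b_0$ of $b$ lies in $(0,1)$. Along a subsequence with $b\to b_0$, (9) gives $\rho/D\to1$. If $b_0<b_*$, then (10) at a small fixed $x>0$ would give $\liminf(\sup h)/D>1$, a contradiction. So $s(b_0)\le1/\sqrt2$, and (9) gives the upper bound.

**Part 3.** Take $a=e^{-\rho}(1-e^{-\rho/2})$ and $\ell=e^{3\rho}$, so that $v\sim e^{2\rho}$. By (7), with $s=\lambda-1$,
$$e^{-\rho s(1+s)}\,wg_\lambda(\ell)\le(1-e^{-\rho/2})\,e^{-\rho(1-s)^2}(1-e^{-3\rho s}).$$
For $s\ge1/2$ the right side is at most $1-e^{-\rho/2}$. For $s\le1/2$ it is at most $3e^{-\rho/4}(1-e^{-\rho s})$. Once $e^{\rho/4}\ge3$, it is at most $1-e^{-\rho s(1+s)}$ in both cases, so the pair is feasible. Part 1 gives the matching upper bound.

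**Part 4.** Let $L_j$ be the density of $Q_j$ relative to the noise law $\mathrm N(0,I_d/\rho)$. Under that law the $L_j$ are independent copies of the variable $L$ from Part 1. Thus
$$V+1=\mathbb E\,\frac{d\,L_1^2}{\sum_jL_j}\le e^\rho\,\mathbb E\,\frac d{\sum_{j\ge2}L_j}.$$
The last ratio tends to 1 almost surely. It is at most twice the average of the $1/L_j$ over $j\ge2$, so it is bounded in $L^2$ and its expectation tends to 1. ∎

*Proof of Lemma 5.12.* Let $k=\lceil nq\rceil$. Then $\psi$ is the distribution function of $W\sim\mathrm{Beta}(k,n+1-k)$, with density $n\Pr[\mathrm{Bin}(n-1,t)=k-1]$.

For $|t-q|\le\theta/2$, this binomial has variance of order $nq$, and $k-1$ is within $O(\sqrt{nq})$ of its mean. Stirling's formula bounds the density below by a constant times $n/\sqrt{nq}=1/\theta$. Together with monotonicity, this proves the first inequality.

Next, $|\mathbb EW-q|\le1/n\le\theta$ and $\mathrm{Var}\,W\le k/n^2\le2\theta^2$. So $\mathbb E|W-q|\le2\theta$. Markov's inequality bounds $1-\psi(t)$ for $t>q$, and $\psi(t)$ for $t<q$, by $2\theta/|t-q|$. ∎
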